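# Gradient Descent for Incoherent Tensor Decomposition: Polynomial Time without Over-parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unmodified gradient descent on the least-squares loss for symmetric tensor decomposition. We show that, from a small i.i.d. Gaussian initialization, it recovers all components of a non-orthogonal rank-$r$ tensor of any order $k\ge3$ in polynomially many steps. The model needs exactly $r$ terms when $k$ is even, and logarithmically many more when $k$ is odd. The coherence of the components may be as large as $1/r$ up to logarithms, which allows random components up to rank nearly $\sqrt d$. Earlier polynomial-time guarantees for gradient methods require orthogonal components or change the algorithm. The proof compares gradient descent in total variation with a process in which the small terms are conditionally independent, and shows that in this process two terms rarely compete closely for one component.

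## 1 Introduction

**Motivation.** Tensor decomposition is a standard test case for the theory of feature learning. One fits a rank-$r$ tensor by a sum of $m$ rank-one terms, which we call neurons. For order $k\ge3$ the origin is a degenerate saddle, and bad local minima can exist [12]. Even when all saddles are strict, randomly initialized gradient descent can need exponential time [4]. A running-time bound for the unmodified algorithm therefore has to follow its trajectory.

Wang et al. [12] fit any rank-$r$ tensor with about $r^{2.5k}\log d$ neurons, using a reparametrization, a regularizer and re-initialization. Ge et al. [5] recover the components of an orthogonal fourth-order tensor by a modified gradient flow with $\mathrm{poly}(d)$ neurons, and leave non-orthogonal tensors open. Ren et al. [10] analyze unmodified stochastic gradient descent on a 2-homogeneous model, with orthonormal components and about $r\log r$ neurons. Small initialization makes neurons grow one at a time [7, 9]. For diagonal targets, Yarotsky et al. [13] identify the limit of gradient flow under vanishing initialization as a greedy matching between neurons and components.

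These results leave open a basic question. *Does plain gradient descent from a random start decompose non-orthogonal tensors in polynomial time, and does it need over-parametrization to do so?*

**Contributions.** We answer the question for incoherent tensors of every order. Gradient descent with a constant step size finds all components in polynomial time when the coherence is at most $1/(r\,\mathrm{polylog}\,d)$. For even order, $m=r$ suffices and the final convergence is linear. For odd order, $m=r+O(\log r)$ suffices. Table 1 compares this with earlier work.

Specialized algorithms, such as Jennrich's method [6] and suitably initialized rank-one updates [1], tolerate larger ranks. Our subject is what the generic training algorithm can do.

**Table 1:** Global guarantees from random initialization, for fixed condition number and failure probability.

| | Components | Neurons | Algorithm | Guarantee |
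|---|---|---|---|---|
| Sharan and Valiant [11] | coherence $o(r^{-2})$ | $r$ | orthogonalized alternating least squares | polynomial time |
| Wang et al. [12] | arbitrary | $r^{2.5k}\log d$ | modified descent | polynomial time, loss only |
| Ge et al. [5] | orthogonal | $\mathrm{poly}(d)$ | modified flow | polynomial time |
| Ren et al. [10] | orthogonal | $r\log r$ | stochastic descent | polynomial time |
| Yarotsky et al. [13] | diagonal target | | gradient flow | vanishing-initialization limit |
| This paper | coherence $\tilde O(r^{-1})$ | $r$ or $r+O(\log r)$ | gradient descent | polynomial time |

**Techniques.** A small neuron grows superlinearly, so it becomes large at a sharply defined time. We control such discrete updates by telescoping a negative power of the iterate, as Li et al. [8] do for deep diagonal linear networks. The main difficulty is to prevent two neurons from arriving at one component together. At coherence near $1/r$, our bounds on the shifts of the arrival times are far larger than the gaps between them, so the greedy matching of [10, 13] cannot serve as a reference trajectory.

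We track probability densities instead. A pathwise estimate on the logarithmic derivative of a neuron's density bounds the probability of a tie. A second argument absorbs the interaction between small neurons at a small cost in total variation per step. It is related to the method of standard pairs in dynamical systems [3]. We also use a leave-one-out construction, a device familiar from [2].

## 2 Setup

**Tensor decomposition.** Fix $k\ge3$ and let
$$T=\sum_{i=1}^r\lambda_iu_i^{\otimes k},\qquad u_i\in\mathbb R^d,\quad |u_i|=1,\quad 1\le\lambda_i\le\kappa .$$
The goal is to find $w_i^\star=\lambda_i^{1/k}u_i$, up to sign if $k$ is even. The loss is
$$\mathcal L(w_1,\dots,w_m)=\frac1{2k}\Big\|T-\sum_{j=1}^mw_j^{\otimes k}\Big\|_F^2 .$$
Up to a constant factor, this is also the population loss under Gaussian inputs of a two-layer network with neurons $|w|^k\mathrm{He}_k(\langle w/|w|,\cdot\rangle)$.

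**Gradient descent.** For a symmetric tensor $R$, write $R[w]=R(w,\dots,w,\cdot)\in\mathbb R^d$. The algorithm is
$$w_j(0)\sim\mathcal N(0,\alpha^2I_d)\ \text{ independently},\qquad w_j(n+1)=w_j(n)+\eta R_n[w_j(n)], \tag{1}$$
where $R_n=T-\sum_jw_j(n)^{\otimes k}$.

**Notation.** The matrix $U$ has columns $u_i$, and $G=U^\top U$. The projection onto the span of the $u_i$ is $P$, and $P^\perp=I-P$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell_p$ norm, and $x_\pm=\max(\pm x,0)$. A superscript $+$ denotes the value at the next step. Let $\psi(x)=|x|$ for even $k$ and $\psi(x)=x_+$ for odd $k$.

**Definition 1.** The components are $\mu$-incoherent if $|\langle u_i,u_l\rangle|\le\mu$ for all $i\ne l$.

## 3 Main Results

For a failure probability $\delta\in(0,1/2]$, define
$$\Lambda=\frac\kappa\delta\log\frac1\alpha,\qquad N=\Big\lceil\frac{\Lambda^{6k}}{\eta\,\alpha^{k-2}}\Big\rceil .$$

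**Theorem 1.** *There are constants $C_1,C_2,c>0$, depending only on $k$, with the following property. Let $m\ge r$ if $k$ is even, and $m\ge r+C_1\kappa\log(2m/\delta)$ if $k$ is odd. Suppose the components are $\mu$-incoherent and*
$$\alpha\le\Big(\frac{\delta}{2md\kappa}\Big)^{C_2},\qquad \alpha\le\eta\le\frac1{C_1\kappa^2},\qquad \mu\le\frac1{m\Lambda^{C_1}} .$$
*With probability at least $1-\delta$, there are distinct indices $j_1,\dots,j_r$ and signs $\varsigma_i$, all $+1$ for odd $k$, such that for $2N\le n\le3N$ the iterates of (1) satisfy*
$$|w_{j_i}(n)-\varsigma_iw_i^\star|\le\alpha\quad(i\le r),\qquad |w_j(n)|\le\sqrt\alpha\quad(j\notin\{j_1,\dots,j_r\}).$$
*If $m=r$, then moreover $|w_{j_i}(n)-\varsigma_iw_i^\star|\le\alpha(1-c\eta)^{n-2N}$ for every $n\ge2N$.*

With the largest permitted $\alpha$ and $\eta$, the number $N$ is polynomial in $m,d,\kappa,1/\delta$.

**Corollary 1.** *Fix $k,\kappa,\delta$, and let $d$ be large. Suppose the $u_i$ are independent and uniform on the sphere, with $r\le\sqrt d/(\log d)^{C_1+2}$. Use $m=r$ neurons for even $k$ and $m=r+O(\log d)$ for odd $k$. With probability at least $1-\delta-1/d$, gradient descent with a constant step size recovers all components to any prescribed inverse-polynomial accuracy in $\mathrm{poly}(d)$ steps.*

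We comment on two features of the theorem.

**(a) Number of neurons.** Recovery needs $m\ge r$, so the width is optimal for even order. For odd order, $m=r$ cannot give high probability in general. If $m=r=1$ and $\langle w_1(0),u_1\rangle<0$, this inner product stays negative under small steps.

**(b) Implicit rank selection.** The rank need not be known. When $m>r$, exactly $r$ neurons are large throughout the window $[2N,3N]$.

**Remark 1.** For orthogonal components the coherence condition is vacuous. The theorem then covers every rank $r\le d$, with polynomial dependence on $\kappa$.

## 4 Proof Ingredients

This section is informal. Complete proofs are in the Appendix.

### 4.1 A Simplified Analysis

Suppose the components are orthogonal, and measure time in units of $1/(\eta\alpha^{k-2})$ steps. For a small neuron $w=\alpha y$, the coordinate $x_l=\langle y,u_l\rangle$ approximately solves $\dot x_l=\lambda_lx_l^{k-1}$. It blows up at time $\psi(x_l(0))^{2-k}/((k-2)\lambda_l)$.

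The first neuron to blow up along $u_l$ fits that component almost instantly. This removes the component from the residual and stops the $l$-th coordinate of every other neuron. No neuron is wasted unless there is a near tie.

The closest of the $r$ contests has relative margin about $1/r$. Correlation between the components can shift each effective initial value by about $\mu r$. A direct comparison with the orthogonal dynamics therefore needs $\mu\ll r^{-2}$.

### 4.2 Proof Sketch

**Decoupling.** Following [7], we call neurons dormant or active. In the *decoupled process*, dormant neurons are left out of the residual. Each of them then moves in a field that is independent of its own initialization.

**Ruling out ties.** Let $\rho_n$ be the density of a dormant neuron. We show that $x_l\,\partial_{u_l}\log\rho_n\approx-(k-1)$ when $x_l$ is large and component $l$ is still available. Hence $x_l$ has the same power-law tail as in the orthogonal case, although its path is known only coarsely. A near tie requires a large value of $x_l$ just before another neuron takes component $l$, so it is unlikely.

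**Returning to gradient descent.** The dormant neurons change the residual by about $\alpha^k$. A pathwise comparison could lose a large factor at each of the $r$ activations. We condition instead on the times and states of the activations. The active neurons are then Lipschitz functions of the current dormant ones, with a tiny constant. Each true step is thus a decoupled step followed by a near-identity map, and the errors in total variation add.

## 5 Conclusions and Future Work

Plain gradient descent decomposes incoherent symmetric tensors in polynomial time with essentially no over-parametrization. We have not optimized the exponents, and the step count is a polynomial of high degree. The theorem assumes a noiseless tensor and, for even order, positive weights. Ranks beyond $\sqrt d$ would require exploiting cancellations that we bound in absolute value. Asymmetric decompositions are another natural next case.

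# Appendix

Appendix A defines the decoupled process and states the two key propositions. Appendix B analyzes the update sequences. Appendix C proves the propositions, and Appendix D proves the results of Section 3.

## A The Decoupled Process

### A.1 Setup

Since $\mu$ is only an upper bound, set $\mu=1/(m\Lambda^{C_1})$. Let $h=\eta\alpha^{k-2}$, so that $\alpha^{k-1}\le h\le\alpha$ and $Nh\le2\Lambda^{6k}$. Define
$$\gamma=\Lambda^{-7k},\quad X=\Lambda^{A_1},\quad K_1=m\Lambda^{A_2},\quad K=\Lambda^{2k}K_1,\quad \ell=\lceil\Lambda/(hK)\rceil,$$
$$\varepsilon=\Lambda^{-C_1/2},\qquad \omega=\Lambda^2\mu^2,\qquad M=(md\Lambda)^{A_3}.$$
We choose $A_1,A_2,C_1,A_3,C_2$ in this order, each large enough given $k$ and the earlier ones. We use three conventions.

- The constants $C,c>0$ depend only on $k$.
- $f\lesssim g$ means $f\le\Lambda^Ag$ with $A$ depending only on $k,A_1,A_2$. Thus $f\lesssim m\mu$ implies $f\le\varepsilon/2$.
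- $\mathrm{poly}$ denotes a bound $(md\Lambda)^A$ with $A$ independent of $C_2$. By the choice of $C_2$, each such bound is at most $\alpha^{-1/100}$, and $\Lambda$ exceeds any constant we need.

Note that $\kappa$, $1/\delta$ and $\log(1/\alpha)$ are at most $\Lambda$.

**Alignment.** The rows of $G-I$ have $\ell_1$ norm at most $r\mu\le\varepsilon$. So each $v\in\mathbb R^d$ is uniquely $\sum_lv_lu_l+P^\perp v$. Put $\|v\|_*=\max(\max_l|v_l|,|P^\perp v|)$. Then
$$|\langle v,u_l\rangle|\le2\|v\|_*,\qquad |\langle v,v'\rangle|\le3r\|v\|_*\|v'\|_* . \tag{2}$$
A vector is *$\theta$-aligned with $u_i$ at scale $s>0$* if it equals $\pm s(u_i+v)$ with $v_i=0$ and $\|v\|_*\le\theta$. The minus sign is allowed only for even $k$. In that case all updates are odd functions of the neuron, so we treat the sign as $+$.

**Records.** A *record* is a list of admissions. An admission says that a neuron claims component $l$ at step $n_l$ in a state $y$ that is $\omega$-aligned with $u_l$ at a scale in $[M/2,2M]$. No neuron or component appears twice. Put $n_l=\infty$ for unclaimed components.

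A record determines the *active system*
$$\bar w_l(n_l)=\alpha y,\qquad \bar w_l^+=\bar w_l+\eta\bar R_n[\bar w_l],\qquad \bar R_n=T-\sum_{l:\,n_l\le n}\bar w_l(n)^{\otimes k}.$$
It also determines the potentials $V_n(y)=\frac1k\langle\bar R_n,(Py)^{\otimes k}\rangle$ and the *test particle*
$$y(0)\sim\mathcal N(0,I_d),\qquad y(n+1)=y(n)+h\nabla V_n(y(n)). \tag{3}$$

Lemma 2 below gives $\|\bar R_n\|_F\le\mathrm{poly}$. So on the open ball of radius $2M$, each step of (3) has derivative within $h\,\mathrm{poly}$ of the identity and is a diffeomorphism onto its image. A *path* is an orbit of (3) inside this ball. It depends smoothly on its endpoint, and the set of endpoints is open. Let $\rho_n$ be the sub-probability density of the endpoint $y(n)$.

**Exits.** Let $b_n(y)$ be the negative part of the least eigenvalue of $\nabla^2V_n(y)$. Define
$$\Gamma_n=\max\Big\{0,\ \max_{t\le n}|y(t)|-M,\ h\sum_{t<n}b_t(y(t))-\log M\Big\},\qquad \chi_n=(1-\Gamma_n)_+ .$$
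The particle carries an independent threshold, uniform on $(0,1)$. It *exits* when $\Gamma_n$ first exceeds the threshold, and is *dormant* until then. Given $y(0)$, it is dormant at step $n$ with probability $\chi_n$.

**The process.** The decoupled process starts with $m$ independent test particles and an empty record. At each step, exits are handled in order of neuron index. An exit is added to the record if it is a valid admission. Otherwise the process *fails* and the record is frozen. Then the active and dormant neurons take one step.

Two facts follow from the construction.

1. *Leave-one-out.* The record of the process run without neuron $j$ is independent of neuron $j$. It agrees with the full record until $j$ exits.
2. *Conditional independence.* A record fixes all potentials, so its occurrence imposes a separate condition on each neuron. Given the record through step $n$ and no failure, the initial values of the dormant neurons are independent, with law proportional to $\chi_n$ times the Gaussian law.

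Let $Z_n$ be the Gaussian mean of $\chi_n$ for the given record. Fact 1 gives
$$\mathbb E\big[\mathbf 1\{\text{no failure by step }n,\ j\text{ dormant at step }n\}/Z_n\big]\le1. \tag{4}$$

### A.2 The Key Propositions

**Proposition 1.** *With probability at least $1-\delta/2$, the decoupled process does not fail by step $3N$, and all components are claimed by step $N$.*

**Proposition 2.** *Using auxiliary randomness, one can attach an evolving record and a failure indicator to gradient descent (1) so that the following hold.*

*(a) Their joint law at step $3N$ is within $\sqrt\alpha$ in total variation of that of the decoupled process.*

*(b) If there is no failure by step $n\le3N$, neurons outside the record have norm at most $\alpha(M+1)$. The neuron that claimed $l$ is within $\alpha^2\mathrm{poly}$ of $\bar w_l(n)$.*

## B Update Sequences of Order $k$

Fix a record throughout this appendix. We use the following form of the telescoping comparison in [8]. If $z>0$ and $z^+=z+\beta z^{k-1}>0$, then
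$$z^{2-k}-(z^+)^{2-k}\le(k-2)\beta,\qquad z^{2-k}-(z^+)^{2-k}\ge(k-2)\beta\,(1-k\beta z^{k-2})\ \text{ if }\beta\ge0. \tag{5}$$
Both bounds follow from Taylor's theorem for $(1+t)^{2-k}$.

### B.1 Aligned Neurons

**Lemma 1 (Field in a cone).** *Let $R=T-\sum_{j\in J}w_j^{\otimes k}$, where $i\notin J$ and each $w_j$ is $\omega$-aligned with $u_j$ at a scale $s_j$ with $s_j^k\le2\kappa$. Let $w$ be $\theta$-aligned with $u_i$ at scale $s$, where $\omega\le\theta\le\Lambda^{-2}$. Then*
$$R[w]=\lambda_is^{k-1}(u_i+e),\qquad\|e\|_*\le\theta/10 .$$
*For any $e$ with this bound, $a\in[1/2,1]$ and $b\in[0,1/10]$, the vector $aw+bs(u_i+e)$ is $(1-0.7b)\theta$-aligned at scale $s(a+b+be_i)$.*

*Proof.* We have $\langle w,u_i\rangle=s(1+O(r\mu\theta))$. By (2), $|\langle w,u_l\rangle|\le s(\mu+2\theta)$ for $l\ne i$, and $|\langle w,w_j\rangle|\le ss_j(\mu+5\theta)$. Also $\|\sum_jt_jw_j/s_j\|_*\le(1+r\omega)\max_j|t_j|$. Therefore
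$$\|e\|_*\le Cr\mu\theta+C\kappa(\mu^2+\theta^2)\le C\theta(\varepsilon+\kappa\Lambda^{-2})\le\theta/10 .$$
The new alignment parameter is at most $\theta(a+0.1b)/(a+0.9b)\le(1-0.7b)\theta$. ∎

**Lemma 2 (Active neurons).** *Each $\bar w_i$ stays $\omega$-aligned with $u_i$, and its scale satisfies*
$$s_i^+=s_i+\eta s_i^{k-1}(\lambda_i-s_i^k+\zeta),\qquad|\zeta|\le\lambda_i\omega/2. \tag{6}$$
*The scale increases until $|s_i^k-\lambda_i|\le\lambda_i\omega$. This happens within $1/(hK)$ steps of admission and persists, and we then call $i$ fitted. The sum of $\eta s_i^{k-2}$ over steps with $s_i^k<1/2$ is at most $C\Lambda$. Finally, $|P^\perp\bar w_i|\le\alpha\,\mathrm{poly}$.*

*Proof.* We argue by induction on the step, for all active neurons together. Apply Lemma 1 with $a=1-\eta|\bar w_i|^{2k-2}$ and $b=\eta\lambda_is_i^{k-2}$. Since $|\bar w_i|^2=s_i^2(1+O(\varepsilon\omega))$, this gives alignment and (6).

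For $0<\lambda\le2\lambda_i$, the map $s\mapsto s+\eta s^{k-1}(\lambda-s^k)$ is increasing on $[0,(2\lambda_i)^{1/k}]$ and fixes $\lambda^{1/k}$. Hence each of the inequalities $s_i^k\le\lambda_i(1+\omega)$ and $s_i^k\ge\lambda_i(1-\omega)$ persists once it holds. This closes the induction.

While $s_i^k\le\lambda_i/2$, we have $s_i^+\ge s_i(1+\eta s_i^{k-2}/3)$. Taking logarithms gives the bound $C\Lambda$. By (5), this phase lasts at most $CM^{2-k}/h$ steps. Afterwards $s_i$ gains at least $c\eta\omega$ per step until it is fitted, which takes at most $C\kappa\alpha^{k-2}/(\omega h)$ steps. The total is below $1/(hK)$.

For the last claim we use an observation from [12]. Each step multiplies the matrix with columns $P^\perp\bar w_i$ on the right by $I-\eta(\langle\bar w_i,\bar w_j\rangle^{k-1})_{ij}$. The matrix in parentheses is positive semidefinite, with absolute row sums at most $C\kappa^2$. So the Frobenius norm grows only at admissions. ∎

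### B.2 Dormant Neurons

Write $x=U^\top y$ and $S(x)=\sum_l|x_l|^{k-2}$. Let $c_l(n)$ equal $\lambda_l$ before step $n_l$, then $\lambda_l-s_l^k$ until $l$ is fitted, and $0$ afterwards. It is nonnegative and nonincreasing. Define the threshold
$$a_l(n)=\Big((k-2)h\sum_{t<n}c_l(t)\Big)^{-1/(k-2)} .$$
It is at least $2\gamma$ for $n\le3N$.

**Lemma 3.** *We have $V_n=\frac1k\sum_lc_l(n)x_l^k+E_n(x)$. If $S(x)\le\Lambda K$, then for $p=1,2,3$ and every $l$,*
$$\sum_{l_2,\dots,l_p}|\partial_l\partial_{l_2}\cdots\partial_{l_p}E_n(x)|\lesssim m\mu .$$

*Proof.* Let $v^i\in\mathbb R^r$ hold the alignment coefficients of $\bar w_i$, so $v^i_i=0$ and $|v^i|_\infty\le\omega$. Then
$$kE_n=\sum_{i\text{ active}}\Big(s_i^k\big[x_i^k-(x_i+v^i\cdot x)^k\big]+\varrho_ix_i^k\Big),\qquad|\varrho_i|\le\kappa\omega .$$
The assumption gives $\sum_i(1+|x_i|)^{k-2}\lesssim m$. Hence $\sum_i(1+|x_i|)^{k-1}\lesssim m^2$ and $|v^i\cdot x|\lesssim\omega m$. In particular $|v^i\cdot x|\le1$.

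A term $i\ne l$ contributes at most $C\kappa\omega(1+|x_i|)^{k-1}$ to the sum in the lemma. The term $i=l$ contributes at most
$$C\kappa(|v^l\cdot x|+r\omega)(1+|x_l|)^{k-2}+C\kappa\omega(1+|x_l|)^{k-1}.$$
The total is $\lesssim\omega m^2\lesssim m\mu$. ∎

The vector $g=G^{-1/2}x(0)$ is standard Gaussian, and the power series of $G^{1/2}$ gives $|x(0)-g|_\infty\le r\mu|g|_\infty$. Call a path *regular up to* $n\le3N$ if
$$|g|_\infty\le4\Lambda,\qquad |P^\perp y|\le\Lambda\sqrt d,\qquad S(x(t))\le\Lambda K\quad(t\le n).$$
Here $P^\perp y$ is constant in time. Regular paths stay in the ball of radius $M/2$.

**Lemma 4 (Regular paths).** *Along a path that is regular up to $n$, the following hold for every $l$.*

*(a) $x_l^+=x_l+hc_lx_l^{k-1}+h\xi_l$, where $\sum_{t<n}h|\xi_l(t)|\le\varepsilon/2$.*

*(b) For $t\le n$, we have $\psi(x_l(n))\ge\psi(x_l(t))-\varepsilon$ and*
$$\psi(x_l(n))^{2-k}\ge(\psi(x_l(t))+\varepsilon)^{2-k}-(k-2)h\sum_{t\le t'<n}c_l(t').$$

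*(c) If $k$ is odd, then $x_l\ge-6\Lambda$. For all $k$, both $h\sum_{t<n}\max_i(c_ix_i^{k-2})_-$ and $h\sum_{t<n}b_t(y(t))$ are at most $C\log\Lambda$.*

*(d) $\psi(g_l)\le a_l(n)+\gamma$. If $\psi(g_l)\le a_l(n)-\gamma$, then $|x_l(n)|<X$.*

*(e) $h\sum_{t<n}c_l|x_l|^{k-2}\le\Lambda^C$.*

*Proof.* (a) The update is $x^+=x+hG\nabla_xV_t$, so
$$\xi_l=\sum_{i\ne l}G_{li}c_ix_i^{k-1}+(G\nabla E_t)_l .$$
Let $\Xi=\max_l\sum_{t<n}h|\xi_l|$. Telescoping $x_i$ for odd $k$, or $|x_i|$ for even $k$, gives
$$h\sum_{t<n}c_i|x_i|^{k-1}\le|x_i(n)|+|x_i(0)|+\Xi .$$
Sum over $i$ and use Lemma 3. This yields $(1-r\mu)\Xi\lesssim m\mu$.

(b) Let $\beta_t=\varepsilon-\sum_{t'<t}h|\xi_l(t')|\in[\varepsilon/2,\varepsilon]$. Put $\overline Y=\psi(x_l)+\beta$ and $\underline Y=\psi(x_l)-\beta$. The function $\psi$ is 1-Lipschitz, and $\psi(x_l+hc_lx_l^{k-1})=\psi(x_l)+hc_l\psi(x_l)^{k-1}$. Hence
$$\overline Y^+\le\overline Y+hc_l\overline Y^{k-1},\qquad \underline Y^+\ge\underline Y+hc_l\psi(x_l)^{k-1}. \tag{7}$$
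The claims follow from the monotonicity of $\underline Y$ and from (5).

(c) Let $k$ be odd, and put $W=(x_l)_--(\varepsilon-\beta)$. Then $W^+\le W-hc_l(W_+)^{k-1}$. By (5),
$$(x_l(t))_-\le\min(5\Lambda,a_l(t))+\varepsilon .$$
Since $c_l$ is nonincreasing, $c_l(t)a_l(t)^{k-2}\le1/(th)$. Therefore
$$(c_lx_l^{k-2})_-\le C\min(\Lambda^{k-1},1/(th))+C\kappa\varepsilon .$$
Multiplying by $h$ and summing over $t$ gives $C\log\Lambda$. For even $k$ this negative part vanishes. The bound on $b_t$ follows from $\nabla_y^2V_t=U(\nabla_x^2V_t)U^\top$ and Lemma 3.

(d) Suppose $\psi(g_l)>a_l(n)+\gamma$. Then $a_l(n)\le4\Lambda$ and $\underline Y(0)\ge a_l(n)+\gamma/2$. By (5) and (7),
$$0<\underline Y(n)^{2-k}\le(a_l(n)+\gamma/2)^{2-k}-(1-h\,\mathrm{poly})\,a_l(n)^{2-k}<0,$$
a contradiction.

If $\psi(g_l)\le a_l(n)-\gamma$, then $\overline Y(0)\le\min(5\Lambda,a_l(n)-\gamma/2)$. So
$$\overline Y(n)^{2-k}\ge\overline Y(0)^{2-k}\big(1-\overline Y(0)/a_l(n)\big)\ge(5\Lambda)^{2-k}\gamma/(12\Lambda).$$
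Together with (c), this gives $|x_l(n)|\le60\Lambda^2/\gamma<X$.

(e) Steps with $|x_l|\le6\Lambda$ contribute at most $\Lambda^C$. At every other step, (7) multiplies $\underline Y\ge1$ by at least $1+hc_l|x_l|^{k-2}$. These steps contribute at most $C\log(\Lambda K)\le\Lambda$. ∎

For a given $n$, define
$$p_l=\Pr\big(\psi(g_l)>a_l(n)+2\gamma\big),\qquad q_l=\Pr\big(a_l(n)-\gamma<\psi(g_l)\le a_l(n)+2\gamma,\ |g_l|\le4\Lambda\big).$$
The Gaussian hazard rate at $a\ge0$ is at most $C(1+a)$, so
$$q_l\le C\Lambda\gamma\,p_l\le p_l. \tag{8}$$

**Lemma 5 (Few large coordinates).** *Outside an event of probability $\alpha^2$, the following holds for all $n\le3N$: if the path is regular up to $n$, then at most $\Lambda^2$ indices satisfy $|x_l(n)|\ge X$.*

*Proof.* Fix $n$. By Lemma 4(d), none of the events defining $p_l$ occurs on a regular path, and each large coordinate satisfies the event defining $q_l$. Let $J$ count the latter events. By independence and (8),
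$$\mathbb E\big[2^J\mathbf 1\{\text{no event defining a }p_l\text{ occurs}\}\big]=\prod_l(1-p_l+q_l)\le1 .$$
Markov's inequality and a union bound give probability at most $(3N+1)2^{-\Lambda^2}\le\alpha^2$. ∎

### B.3 Dealing with Ties

**Lemma 6 (Slope of the density).** *If a path is regular up to $n\le n_l$ and $|x_l(n)|\ge X$, then*
$$\big|x_l(n)\langle u_l,\nabla\log\rho_n(y(n))\rangle+k-1\big|\le1/\Lambda .$$

*Proof.* Let $\sigma(t)=U^\top\nabla\log\rho_t(y(t))$, so $\sigma(0)=-x(0)$. Differentiate the identity
$$\log\rho_{t+1}(y+h\nabla V_t(y))=\log\rho_t(y)-\log\det(I+h\nabla^2V_t(y)).$$
In the coordinates $x$, this gives
$$\sigma^+=\sigma-hG(\nabla_x^2V_t)\sigma-hG\nabla_x\operatorname{tr}(G\nabla_x^2V_t)+O(h^2\mathrm{poly})(1+|\sigma|_\infty).$$
The terms involving $E_t$ are controlled by Lemma 3. The remaining terms involving $G-I$ are at most $Ch\kappa\mu(r+S(x))(1+|\sigma|_\infty)$. Thus, for each $i$,
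$$\sigma_i^+=\big(1-(k-1)hc_ix_i^{k-2}\big)\sigma_i-(k-1)(k-2)hc_ix_i^{k-3}+O(h\varepsilon)(1+|\sigma|_\infty). \tag{9}$$

By Lemma 4(c), products of the first factor over time intervals are at most $\Lambda^C$. By Lemma 4(e), the absolute values of the second term sum to at most $\Lambda^C$. Hence
$$\max_t|\sigma|_\infty\le\Lambda^C+\Lambda^C\varepsilon\max_t|\sigma|_\infty ,$$
and so $\max_t|\sigma|_\infty\le\Lambda^C$.

Now put $z=x_l\sigma_l+k-1$. Start at the step after the last one with $|x_l|\le7\Lambda$. There $|x_l|\le8\Lambda$ and $|z|\le\Lambda^C$. From then until $n$, we have $x_l^{k-2}>1$ and $c_l=\lambda_l$. Combining (9) with Lemma 4(a), the constant terms cancel:
$$z^+=\big(1-(k-2)h\lambda_lx_l^{k-2}\big)z+O(\Lambda^C)\big(h|\xi_l|+h\varepsilon|x_l|\big).$$
The errors sum to at most $\Lambda^C\varepsilon$, by Lemma 4(a,e). Since $|x_l|$ grows from at most $8\Lambda$ to at least $X$, we have $\sum h\lambda_lx_l^{k-2}\ge\log(X/8\Lambda)-\varepsilon$. Therefore $|z(n)|\le\Lambda^C(X^{-1}+\varepsilon)\le1/\Lambda$. ∎

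**Lemma 7 (Moving an endpoint).** *Let $n\le n_l$. Let $A$ be a compact set of endpoints of paths that are regular up to $n$ and satisfy*
$$|g|_\infty\le3\Lambda,\qquad S(x(n))\le4K,\qquad|x_l(n)|^{k-2}\ge K_1/2 .$$
*Let $A'$ consist of all points obtained by moving a point of $A$ parallel to $u_l$ until $|x_l|\in[2X,3X]$, keeping the sign of $x_l$.*

*Every point of $A'$ is the endpoint of a regular path. The move increases $|g|_\infty$ by at most $1$, at most doubles $S(x(n))$, and changes each $x_i(n)$ with $i\ne l$ by at most $\varepsilon$. Moreover,*
$$\int_A\rho_n\le\frac{CX^{k-2}}{K_1}\int_{A'}\rho_n . \tag{10}$$

*Proof.* By symmetry for even $k$, and by Lemma 4(c) for odd $k$, assume $x_l(n)>0$. Replace $y(n)$ by $y(n)-\tau u_l$, with $0\le\tau\le x_l(n)-2X$. The other coordinates change by at most $\mu\tau\le\varepsilon$. The $\ell_{k-2}$ norm of $x(n)$ grows by a factor of at most $1+r\mu$.

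The set of $\tau$ giving a regular path $x'$ is closed and contains $0$. We show that for such $\tau$ the constraints on $S$ and $g$ are strict. The set is then also open, and so it is the whole interval.

First, Lemma 4(b,c) gives $|x_i'(t)|\le|x_i'(n)|+7\Lambda$. Hence $S(x'(t))\le CK<\Lambda K$.

Second, the difference $D_i=x_i-x_i'$ satisfies
$$D_i^+=\big(1+(k-1)hc_i\tilde x_i^{k-2}\big)D_i+h(\xi_i-\xi_i'),$$
with $\tilde x_i$ between $x_i$ and $x_i'$. By Lemma 4(c), all products of these factors are at least $\Lambda^{-C}$. Thus
$$D_i(0)=\pi_iD_i(n)+O(\Lambda^C\varepsilon),\qquad 0<\pi_i\le\Lambda^C .$$
For $i\ne l$ this gives $|D_i(0)|\le\Lambda^C\varepsilon$. For $i=l$ it gives $x_l'(0)\le x_l(0)+\Lambda^C\varepsilon$. The same comparison of $x'$ with the zero path gives $x_l'(0)\ge-\Lambda^C\varepsilon$. Therefore $|g'|_\infty\le|g|_\infty+1<4\Lambda$.

Lemma 6 now applies along the whole move. Integrate it, using $|x_l|^{1/\Lambda}\le e$. For $y\in A$, we find that $\rho_n(y)$ is at most $C(X/|x_l|)^{k-1}$ times the minimum of $\rho_n$ on the corresponding segment of $A'$. That segment has length $X$. Integrating over $|x_l|^{k-2}\ge K_1/2$ on each line parallel to $u_l$ proves (10). ∎

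Call the test particle *good* if it has two properties.

- **(G1)** If it exits at a step $n\le3N$, its state is $\omega$-aligned at a scale in $[M/2,2M]$ with some $u_l$ such that $n_l>n$.
- **(G2)** If it is dormant at a step $n\in[4/h,3N]$, then $\psi(g_l)\le a_l(n)+2\gamma$ for all $l$.

**Lemma 8.** *For every record, the test particle is good with probability at least $1-\delta/(10m)$.*

*Proof.* Let $n^*$ be the first step with $S(x)>K$, or $3N$ if there is none by then. Up to $n^*$ we have $S(x)\le2K$, unless event 1 below occurs. Put $n_l'=(n_l-\ell)_+$. We exclude four events.

1. $|g|_\infty>\Lambda$ or $|P^\perp y|>\Lambda\sqrt d$.
2. The exceptional event of Lemma 5.
3. For some $l$ with $n_l'\le n^*$, we have $|x_l(n_l')|^{k-2}\ge K_1$.
4. At some multiple $n\le n^*$ of $\ell$, two indices $l$ with $n_l\ge n$ have $|x_l(n)|^{k-2}\ge K_1$.

*Probabilities.* Events 1 and 2 have probability at most $\alpha^2$ each.

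For event 3, apply Lemma 7 at step $n_l'$, obtaining sets $A_l'$. Suppose a path meets several of them at their respective steps. At the latest such step it is regular, and all the corresponding coordinates are at least $X$ in absolute value, by Lemma 4(b). By Lemma 5, the masses of the $A_l'$ sum to at most $2\Lambda^2$. So outside event 1, event 3 has probability at most $C\Lambda^2X^{k-2}/K_1$.

For event 4, fix $n$ and apply Lemma 7 to the two indices in turn. Both resulting coordinates are at least $X$ in absolute value. By Lemma 5, the resulting masses sum over pairs to at most $2\Lambda^4$. There are at most $C\Lambda^{6k}K$ values of $n$. So outside event 1, event 4 has probability at most
$$C\Lambda^{6k+4}K\,X^{2k-4}/K_1^2=C\Lambda^{8k+4}X^{2k-4}/K_1 .$$
For large $A_2$, the total is at most $\delta/(10m)$.

*One dominant coordinate.* Assume that none of the four events occurs. The path is regular up to $n^*$, and $\Gamma_{n^*}=0$ by Lemma 4(c). Suppose $S(x(n^*))>K$.

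If $n_l'\le n^*$, then $h\sum_{t\ge n_l'}c_l(t)\le C\Lambda^2/K$ by Lemma 2. Lemma 4(b,c) then gives $|x_l(n^*)|^{k-2}\le3K_1$. Starting from the last multiple of $\ell$, the same argument covers all other indices except at most one. The covered coordinates contribute at most $rX^{k-2}+3\Lambda^2K_1\le K/2$ to $S$.

So there is one index $l$ with $|x_l(n^*)|^{k-2}>K/2$, and it has $n_l>n^*+\ell$. For odd $k$, this coordinate is positive. The coefficients of $Py$ are $G^{-1}x=x+O(\varepsilon|x|_\infty)$, and
$$C(K_1/K)^{1/(k-2)}+C\varepsilon\le\Lambda^{-2}.$$
Hence $Py(n^*)$ is $\Lambda^{-2}$-aligned with $u_l$, at a scale $s_*$ with $K/3\le s_*^{k-2}\le3K$.

*The exit.* Until step $n_l$, apply Lemma 1 to $Py$ with $a=1$ and $b=h\lambda_ls^{k-2}$. Each step multiplies the scale by a factor in $[1+0.9b,1+1.1b]$. By induction, the alignment parameter stays at most $\Lambda^{-2}$ and at most $\max(\omega,\sqrt{s_*/s})$. By (5), the particle exits within $C/(hK)<\ell$ steps of $n^*$, and so before $n_l$.

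In this phase, the Hessian term of component $l$ is positive semidefinite. The inner-product bounds in Lemma 1 bound all other terms together by $C\kappa\Lambda^{-2}s^{k-2}$ in operator norm. Since $\sum hs^{k-2}\le C\log M$,
$$h\sum_tb_t\le C\log\Lambda+C\Lambda^{-1}\log M\le\log M .$$
The exit is therefore caused by the norm, and $M<|y|\le M+2$ at that step. This forces $s\ge M/(4\sqrt r)$. For large $A_3$, both $\sqrt{s_*/s}$ and $|P^\perp y|/s$ are then at most $\omega$, and so $s\in[M/2,2M]$. This proves (G1).

A particle that is dormant at step $n$ is thus regular up to $n-\ell$. For $n\ge4/h$ we have $a_l(n-\ell)\le a_l(n)+\gamma$. Indeed, either $c_l$ vanishes on $[n-\ell,n)$, or $h\sum_{t<n-\ell}c_l\ge1$ and the difference is at most $C\kappa h\ell\le\gamma$. Lemma 4(d) now gives (G2). ∎

### B.4 Stability of the Active System

A *forced solution* has the same admissions as $\bar w$, but a symmetric tensor $F_n$ with $\|F_n\|_F\le\mu$ is subtracted from its residual. The *tube* at step $n$ is the convex set $\{|w_i-s_iu_i|\le2\mu s_i\text{ for all active }i\}$, where $s_i$ is the scale of $\bar w_i(n)$. By (2), $\bar w$ satisfies these inequalities with $\mu$ in place of $2\mu$.

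**Lemma 9.** *Let $w,w'$ be forced solutions that stay in the tube before step $n$. Put $\Delta_i=|w_i-w_i'|/s_i^{k-1}$. Then*
$$\sum_i\Delta_i(n)\le Cr\eta\sum_{t<n}\|F_t-F_t'\|_F . \tag{11}$$
*If all components are fitted at step $n_0$, any two unforced orbits that lie in the tube from $n_0$ on satisfy*
$$\sum_i\Delta_i(n)\le2(1-c\eta)^{n-n_0}\sum_i\Delta_i(n_0). \tag{12}$$

*Proof.* In the tube, $|\langle w_i,u_l\rangle|\le3\mu s_i$ and $|\langle w_i,w_l\rangle|\le6\mu s_is_l$ for $l\ne i$. Both $\sum_lu_lu_l^\top$ and $\sum_lw_lw_l^\top/s_l^2$ have norm at most $3$. Write $s=s_i$. The derivative of $w_i^+$ with respect to $w_i$ is
$$I+\eta\Big((k-1)\lambda_is^{k-2}u_iu_i^\top-s^{2k-2}\big(I+(2k-2)u_iu_i^\top\big)+O(\kappa\mu s^{k-2})\Big).$$
Since $s^k\le\lambda_i(1+\omega)$, its norm is at most
$$1+(k-1)\eta s^{k-2}(\lambda_i-s^k)-\eta s^{2k-2}+C\kappa\mu\eta s^{k-2}.$$
By (6) and Bernoulli's inequality, this is at most $(s^+/s)^{k-1}-\eta s^{2k-2}+C\kappa\mu\eta s^{k-2}$.

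For $j\ne i$, the derivative with respect to $w_j$ has norm at most $C\eta\mu s^{k-1}s_j^{k-1}$. Also $(s^+/s)^{k-1}\in[1/2,2]$. Therefore
$$\Delta_i^+\le\big(1-\tfrac12\eta s_i^{2k-2}+C\kappa\mu\eta s_i^{k-2}\big)\Delta_i+C\eta\mu\sum_js_j^{2k-2}\Delta_j+C\eta\|F-F'\|_F .$$

When $s_i^k\ge1/2$, the term $C\kappa\mu\eta s_i^{k-2}$ is at most $\eta s_i^{2k-2}/4$. Let $\Pi_i$ be the product of $1+C\kappa\mu\eta s_i^{k-2}$ over earlier steps with $s_i^k<1/2$. By Lemma 2, $\Pi_i\in[1,2]$. Since $r\mu\le\varepsilon$, the sum $\Psi=\sum_i\Delta_i/\Pi_i$ satisfies
$$\Psi^+\le\Psi-\frac\eta{16}\sum_is_i^{2k-2}\Delta_i+Cr\eta\|F-F'\|_F .$$
Admissions add zero to $\Psi$. Both claims follow. ∎

## C Proof of the Propositions

### C.1 Proof of Proposition 1

Apply Lemma 8 to each neuron with its leave-one-out record. With probability at least $1-\delta/10$, all neurons are good. By (G1), no neuron can then make the first invalid exit, so the process does not fail. It remains to show that all components are claimed.

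**Few components remain after constant time.** Let $n_\circ=\lceil4^{k-2}/h\rceil$. Every $l$ has $a_l(n_\circ)\ge c/\kappa$. Call $l$ *free* if it is unclaimed at step $n_\circ$. Free components have $a_l(n_\circ)\le1/4$.

Let $f_0=\lceil C\log(2m/\delta)\rceil\le\Lambda$. If $f_0$ components are free, at least $f_0$ neurons are dormant. By (G2), the i.i.d. Gaussian matrix $(g_{jl})$ then has an $f_0\times f_0$ submatrix on which $\psi\le1/2$. This has probability at most $m^{2f_0}(0.7)^{f_0^2}\le\delta/10$. So assume that the number $f$ of free components is less than $f_0$.

**The law of the remaining neurons.** Let
$$Q=\{g:\psi(g_l)\le a_l(n_\circ)+2\gamma\text{ for all }l\}.$$
Good dormant neurons lie in $Q$. By leave-one-out, the probability that some dormant neuron lies in $Q$ while $Q$ has Gaussian measure below $\alpha$ is at most $m\alpha$. So assume that this measure, $\prod_l(1-p_l)$, is at least $\alpha$. Then $\sum_lp_l\le\Lambda$.

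Condition on the record through $n_\circ$, on no failure by then, and on every dormant neuron lying in $Q$. The dormant neurons are independent, with law proportional to $\chi_{n_\circ}\mathbf 1_Q$ times the Gaussian law.

Suppose that $|g|_\infty\le\Lambda$, that $|P^\perp y|\le\Lambda\sqrt d$, and that $\psi(g_l)\le a_l(n_\circ)-\gamma$ for all $l$. By induction with Lemma 4(d), the path is regular up to $n_\circ$, and so $\chi_{n_\circ}=1$. Using (8) and $1-p_l\ge c/\kappa$,
$$\Pr(\chi_{n_\circ}<1\mid Q)\le\alpha+\sum_l\frac{q_l}{1-p_l}\le\alpha+C\kappa\Lambda^2\gamma .$$
Thus the law of each dormant neuron is within $\Lambda^4\gamma$ in total variation of the Gaussian law conditioned on the product set $Q$.

**The last components.** If $l$ is unclaimed at step $N$, then (G2) gives $\psi(g_{jl})\le\Lambda^{-5}$ for every good neuron $j$ that is still dormant. Also, at most $f-1$ neurons have been admitted between $n_\circ$ and $N$. It therefore suffices that each free $l$ has at least $f$ neurons, dormant at $n_\circ$, with $\psi(g_{jl})>\Lambda^{-5}$.

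For even $k$, select $f$ dormant neurons. The probability that one of their $f^2$ relevant entries violates this inequality is at most
$$\Lambda^2(C\kappa\Lambda^{-5}+\Lambda^4\gamma)\le\delta/10 .$$

For odd $k$, each dormant neuron satisfies the inequality for a given free $l$ with probability at least $c/\kappa$. There are at least $C_1\kappa\log(2m/\delta)$ dormant neurons. Chernoff's inequality and a union bound give failure probability at most $f_0e^{-f_0}\le\delta/10$.

The exceptional probabilities sum to less than $\delta/2$. ∎

### C.2 Proof of Proposition 2

**Attaching a record.** The *reduced state* consists of the record $H$ and the list $\mathbf y$ of current dormant states, or of a failure symbol. For the decoupled process it is a Markov chain. One step first applies (3) to every dormant state; call this map $\bar\Phi$. It then applies the following exit kernel.

For each dormant neuron, find the path of (3) with the given endpoint at step $n+1$, which we call its *shadow*. Declare failure if there is none, or if it has $\chi_n=0$. Otherwise the neuron exits with probability $1-\chi_{n+1}/\chi_n$, independently of the others. Exits are handled as in Appendix A.

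For gradient descent, put $y_j=w_j/\alpha$. Use the same exit rule at step $0$, and the same exit kernel after each true step. This labels the iterates without changing them. Call the result a *run*. Unless it has failed, its dormant states have norm less than $M+1$.

**Part (b).** The admitted neurons form a forced solution with $F_t=\sum_{j\text{ dormant}}w_j^{\otimes k}$. We have $\|F_t\|_F\le\alpha^k\mathrm{poly}$ and $N\eta\le\alpha^{2-k}\mathrm{poly}$. Comparing with $\bar w$ in (11) gives
$$|w_i-\bar w_i|\le\alpha^2\mathrm{poly}\cdot s_i^{k-1}, \tag{13}$$
where active neurons are indexed by their components. By induction, this keeps the solution in the tube. This proves (b).

With the last claim of Lemma 2, we also obtain
$$\|R_t-P^{\otimes k}\bar R_t\|_F\le\alpha\,\mathrm{poly}. \tag{14}$$
The true dormant update is $y^+=y+hR_t[y]$, whereas (3) uses $P^{\otimes k}\bar R_t$.

**The reduced state determines the residual.** Consider two runs that have not failed by step $n$ and have the same record. We claim that
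$$\|R_n-R_n'\|_F\le\alpha\,|\mathbf y(n)-\mathbf y'(n)|. \tag{15}$$
Let $D=|\mathbf y(n)-\mathbf y'(n)|$. Let $Y$ be the maximum of $|y_j(t)-y_j'(t)|$ over $t\le n$ and neurons dormant at $t$. Then $\|F_t-F_t'\|_F\le\alpha^k\mathrm{poly}\cdot Y$, so (11) gives
$$\max_{t\le n}\|R_t-R_t'\|_F\le\alpha^2\mathrm{poly}\cdot Y. \tag{16}$$
Since $Y\le4M$, this proves (15) if $D\ge\sqrt\alpha$.

Suppose $D<\sqrt\alpha$. Follow a neuron backwards from step $n$, or from its admission if that is earlier. In the second case the two endpoints coincide. Let $\bar y$ be the shadow of the endpoint in the first run. The exit kernel guarantees $h\sum_tb_t(\bar y(t))\le\log M+2$.

Consider two orbits driven by tensors $R_t,R_t'$ that satisfy (14). If both are within $\alpha^{1/4}$ of $\bar y$ at step $t$, their difference $D_t$ satisfies
$$|D_t|\le\frac{|D_{t+1}|+h\,\mathrm{poly}\,\|R_t-R_t'\|_F}{1-hb_t(\bar y(t))-h\alpha^{1/5}} . \tag{17}$$
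To see this, take the inner product of the difference of the updates with $D_t$. The reciprocals of the denominators have product at most $CM$.

Apply (17) first to each true orbit and $\bar y$. A single step moves by at most $h\,\mathrm{poly}$, so backward induction keeps both orbits within $\sqrt\alpha\,\mathrm{poly}$ of $\bar y$. Now apply (17) to the two true orbits and use (16):
$$Y\le CMD+\alpha^2\mathrm{poly}\cdot Y .$$
Hence $Y\le CMD$, and (15) follows.

Fix $H$. By (14) and (15), the true step on the attainable dormant states has the form $(\mathrm{id}+e)\circ\bar\Phi$, where
$$\sup|e|\le h\alpha\,\mathrm{poly},\qquad\operatorname{Lip}(e)\le h\alpha\,\mathrm{poly}. \tag{18}$$
Kirszbraun's theorem extends a Lipschitz map between Euclidean spaces without increasing its constant. Composing with the projection onto a ball, we may assume that (18) holds on the whole space.

**The cost of one step.** Let $f$ be Lipschitz with compact support in $\mathbb R^p$. If $\sup|e|$ and $\operatorname{Lip}(e)$ are at most $\tau\le1/(2p)$, then the pushforward satisfies
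$$\|(\mathrm{id}+e)_\#f-f\|_1\le C\tau\big(p\|f\|_1+\|\nabla f\|_1\big). \tag{19}$$
Indeed, by a change of variables, the left side is $\int|f(z)-f(z+e(z))\det(I+\nabla e(z))|\,dz$. The maps $\mathrm{id}+te$ for $0\le t\le1$ are bi-Lipschitz, with Jacobians that are $1+O(p\tau)$ and bounded below. Integrating $\nabla f$ along $t$ gives (19).

Given $H$, the dormant states of the decoupled process after $\bar\Phi$ are independent, each with density $\rho_{n+1}\chi_n/Z_n$. On $\{\chi_n>0\}$, the derivative of $y(t)$ with respect to $y(n+1)$ has norm at most $\prod(1-hb)^{-1}\le CM$. Moreover,
$$\log\rho_{n+1}=\mathrm{const}-\tfrac12|y(0)|^2-\sum_{t\le n}\log\det\big(I+h\nabla^2V_t(y(t))\big).$$
So on this set, $\log\rho_{n+1}$ and $\chi_n$ are locally Lipschitz in the endpoint, with constant $\mathrm{poly}$. Also $\chi_n$ tends to zero at the boundary of the set. Hence $\rho_{n+1}\chi_n$ is Lipschitz with compact support, and $\|\nabla(\rho_{n+1}\chi_n)\|_1\le\mathrm{poly}$.

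By (18) and (19), applying $\mathrm{id}+e$ changes this conditional product law by at most $h\alpha\,\mathrm{poly}\sum_{j\text{ dormant}}1/Z_n$. By (4), the average over $H$ is at most $h\alpha\,\mathrm{poly}$.

**Part (a).** Applying a common map or a common kernel does not increase total variation. Thus each step increases the distance between the laws of the two reduced states by at most $h\alpha\,\mathrm{poly}$. The laws agree at step $0$. After $3N$ steps, the distance is at most $3Nh\alpha\,\mathrm{poly}\le\sqrt\alpha$. ∎

## D Proof of the Results in Section 3

### D.1 Proof of Theorem 1

By Propositions 1 and 2, with probability at least $1-\delta/2-\sqrt\alpha\ge1-\delta$, the run does not fail by step $3N$ and all components are claimed by step $N$. Let $j_i$ be the neuron that claims $i$, and let $\varsigma_i$ be the sign of its alignment.

By Lemma 2, all components are fitted by step $n_0=\lfloor3N/2\rfloor$. The constant configuration $(\varsigma_iw_i^\star)$ is an unforced orbit, and it lies in the tube from $n_0$ on. By (12),
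$$|\bar w_i(n)-\varsigma_iw_i^\star|\le Cr\kappa(1-c\eta)^{n-n_0}.$$
Since $N\eta\ge1/\alpha$, this is at most $\alpha/2$ for $n\ge2N$. Proposition 2(b) now gives both bounds on $[2N,3N]$.

If $m=r$, the forcing vanishes from step $N$ on. Then (13) holds for all later steps, and the true iterates remain in the tube. Applying (12) to the true iterates and the constant configuration gives
$$|w_{j_i}(n)-\varsigma_iw_i^\star|\le Cr\kappa(1-c\eta)^{n-n_0}\le\alpha(1-c\eta)^{n-2N}\qquad(n\ge2N).$$
The conclusions concern only the iterates, so they hold with probability at least $1-\delta$ over the initialization alone. ∎

### D.2 Proof of Corollary 1

Concentration on the sphere and a union bound give $\mu\le C\sqrt{(\log d)/d}$ with probability at least $1-1/d$. Take $\eta=1/(C_1\kappa^2)$ and $\alpha=d^{-A}$, with $A$ a constant large enough for Theorem 1 and for the prescribed accuracy. Then $\Lambda=O(\log d)$, and $m\mu\Lambda^{C_1}\to0$. Theorem 1 applies with $N=\mathrm{poly}(d)$. ∎
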